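# Limits of Scalar Learning-Rate Adaptation in Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an adaptive learning rate can improve the last iterate of single-sample online SGD on quadratic networks with signal strengths $\lambda_j\asymp j^{-\alpha}$, $\alpha>1/2$. We prove that a small final risk requires a large accumulated risk along the way. This inequality holds for every nonnegative scalar step size chosen from the past, every width and every Gaussian initialization scale, for up to $d^{21/20}$ steps in dimension $d$.

For $\alpha>1$ it separates all such rules from empirical risk minimization. Without noise, the scaling exponent is at most $\frac{2\alpha-1}{\alpha}$ rather than $2\alpha-1$. With fixed positive noise, an exponent that holds at all times is at most $\frac{2\alpha-1}{3\alpha-1}$ rather than $\frac{2\alpha-1}{2\alpha}$. We also construct a rule that attains these limits, up to logarithms, without knowing $\alpha$, the noise level or the horizon. This guarantee assumes width at least $4d$, initialization scale $d^{-3/4}$ and at most $d^{201/200}$ steps.

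## 1 Introduction

The exponent of a scaling law depends on the optimizer as well as on the data. Quadratic networks allow this dependence to be studied while features are being learned. Online SGD recovers the teacher directions in order of strength, and power-law strengths give a power-law risk (Ben Arous et al., 2025; see Ren et al., 2025, for other activations). The benchmark is empirical risk minimization (ERM). Its predicted exponents are $2\alpha-1$ without label noise and $\frac{2\alpha-1}{2\alpha}$ with it (Defilippis et al., 2025; Girardin et al., 2026).

Anonymous (2026) proposes a scalar learning rate driven by accumulated prediction errors, and reports that one untuned run follows the ERM exponents at every time. The discrete-time theorem there covers $d\,\mathrm{polylog}(d)$ steps. On that time scale, a change of exponent costs only a polylogarithmic factor. This leaves the following question:

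*Over polynomially longer horizons, which exponents can a scalar learning-rate rule sustain?*

We find a transition at $\alpha=1$. For $\alpha\le1$, the ERM exponents can be sustained. For $\alpha>1$, no rule sustains them, even one that knows the teacher. Steps large enough to find the weak features keep the strongest feature misaligned.

### 1.1 Our Contributions

- *An inequality for all rules.* Theorem 1 relates the final risk to the preceding risk curve, for up to $d^{21/20}$ steps. It assumes no upper bound on the step sizes and no stability of the run.
- *Limits on exponents and on the shape of the curve.* Corollary 2 gives the limits in Table 1. It also shows that a noisy run ending at the ERM rate must spend a constant fraction of its steps at a higher risk, polynomially higher when $\alpha>1$.
- *A matching tuning-free rule.* Theorem 3 attains both exponents up to logarithms, for width at least $4d$, initialization scale $d^{-3/4}$ and up to $d^{201/200}$ steps.

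| | Noiseless | Noisy, at all times |
|---|---|---|
| ERM benchmark | $2\alpha-1$ | $\frac{2\alpha-1}{2\alpha}$ |
| Best scalar rule, $\frac12<\alpha\le1$ | $2\alpha-1$ | $\frac{2\alpha-1}{2\alpha}$ |
| Best scalar rule, $\alpha>1$ | $\frac{2\alpha-1}{\alpha}$ | $\frac{2\alpha-1}{3\alpha-1}$ |

Table 1: Exponents of the excess risk as a function of samples per dimension. Corollary 2 and Theorem 3 give the two directions.

### 1.2 Additional Related Works

**Horizon-free schedules.** Fixed schedules cannot make the last iterate optimal at all times in least squares (Ge et al., 2019) or in convex Lipschitz optimization (Kornowski & Shamir, 2026). The closest result is that of Li et al. (2026) for kernel regression with source exponent $s$. They prove a barrier $s/(s+1)$ for deterministic, non-increasing, horizon-independent profiles, and a limit $s$ under an imposed cap on the step size. At $s=2-1/\alpha$, these equal our exponents for $\alpha>1$. Our result covers nonconvex feature learning and arbitrary feedback, with neither monotonicity nor a cap. Lavie et al. (2026) use dynamical mean-field theory to show that stability ends the acceleration of normalized SGD in a random-feature model.

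**Lower bounds for feature learning.** Ben Arous et al. (2021) and Barzilai & Shamir (2026) bound the time that SGD with a constant, bounded step needs to find the signal. Like the latter work and Ben Arous et al. (2025), we measure alignment with a projector. To handle wide networks we add the randomized range finder of Halko et al. (2011). Our upper bound uses matrix comparison in the spirit of Ben Arous et al. (2025).

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $a\wedge b$ and $a\vee b$ for minimum and maximum, and $E_+$ for the positive part of a symmetric matrix. Constants $c,C>0$ depend only on $\alpha$, the constants in the power law and the sub-exponential norm of the noise. The notation $\tilde O$ also hides powers of $\log d$. Throughout, $d$ is sufficiently large.

### 2.1 Student-teacher Setting

**Teacher network.** The samples are independent, with $x_t\sim\mathcal N(0,I_d)$ and
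$$y_t=\langle\Psi,H_t\rangle+\sigma\epsilon_t,\qquad H_t=\frac{x_tx_t^\top-I}{\sqrt2},\qquad \Psi=\sum_{j\le r}\lambda_j\theta_j\theta_j^\top .$$
The $\theta_j$ are orthonormal, and the $\lambda_j\asymp j^{-\alpha}$ are non-increasing. We assume $\alpha>1/2$, $\|\Psi\|_F=1$ and $d^{1/9}\le r\le d$, and set $\lambda_j=0$ for $j>r$. The noise $\epsilon_t$ is independent of $x_t$, centered, sub-exponential and of unit variance, and $\sigma\in[0,1]$.

**Student network.** The student predicts $\langle G_t,H_t\rangle$, where $G_t=W_tW_t^\top$ and $W_t\in\mathbb R^{d\times m}$. The entries of $W_0$ are independent $\mathcal N(0,\delta/m)$, so $\mathbb EG_0=\delta I$. We call $\delta$ the initialization scale. Anonymous (2026) uses $\delta=1/d$.

**Training.** With prediction error $e_t=y_t-\langle G_t,H_t\rangle$, SGD on $e_t^2/4$ reads
$$W_{t+1}=(I+\gamma_te_tH_t)W_t. \tag{2.1}$$
A *rule* is any sequence $\gamma_t\ge0$ such that $\gamma_t$ is chosen before sample $t$ is seen. It may depend on the teacher, $W_0$, all earlier samples and independent randomness. The accumulated-error rule of Anonymous (2026) is an example.

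Put $\Delta_t=\Psi-G_t$. The excess risk is $R_t=\|\Delta_t\|_F^2$ and the loss is $P_t=R_t+\sigma^2$. Write $\mathbb E_t$ for expectation given the past. Given the past, $e_t$ is centered and has sub-exponential norm at most $C\sqrt{P_t}$, and
$$\mathbb E_te_t^2=P_t,\qquad \mathbb E_t[e_tH_t]=\Delta_t. \tag{2.2}$$

We measure time by $n_t=1+t/(d\log d)$. Set $\beta=2-1/\alpha$, $\beta'=\beta\vee1$, and
$$\rho_0=\frac{2\alpha-1}{1\vee\alpha}=\frac{\beta}{1+\beta'-\beta},\qquad \rho_1=\frac{2\alpha-1}{2\alpha\vee(3\alpha-1)}=\frac{\beta}{1+\beta'}.$$
The noisy ERM exponent is $\beta/2$. The power law gives
$$\textstyle\sum_j(\lambda_j\wedge y)^2\le Cy^\beta\qquad(0<y\le1). \tag{2.3}$$

## 3 Main Results

### 3.1 A Lower Bound for Every Rule

Learning all features stronger than $\lambda$ corresponds to risk of order $\lambda^\beta$. The first theorem says what the risk curve must do before it reaches that level.

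**Theorem 1.** *There is $c_*\in(0,1)$ with the following property. Fix any rule, width $m\ge1$, scale $\delta>0$ and level $\lambda\in[d^{-1/20},1]$. With probability $1-O(d^{-1/20})$, every $N\le d^{21/20}$ with $R_N\le c_*\lambda^\beta$ satisfies*
$$\sum_{t<N}\frac{\lambda\,(R_t\wedge\lambda)}{(R_t\wedge1)+\sigma^2}\ \ge\ c_*\,d\log d, \tag{3.1}$$
*where $0/0=0$.*

**Corollary 2.** *Fix any rule, width and scale, and any $N\le d^{21/20}$. Write $n=n_N$. Each statement below holds with probability $1-O(d^{-1/20})$. In (b) and (c), $\sigma>0$ is fixed and $c$ may depend on it.*

*(a) **Known horizon.** $R_N\ge c\,[\,n^{-\rho_0}+(\sigma^2/n)^{\beta/2}\,]$.*

*(b) **All times.** For fixed $\rho\in(\rho_1,1)$, with $c$ also depending on $\rho$,*
$$\max_{t\le N}\ n_t^{\rho}R_t\ \ge\ c\,n^{\rho-\rho_1}.$$

*(c) **A plateau is necessary.** Let $1\le L\le\sqrt n$. If $R_N\le c_*(L^2/n)^{\beta/2}$, then $R_t\ge c/(L\sqrt n)$ for at least $cN/L^2$ of the times $t<N$.*

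The proofs are in Appendix A. Three consequences stand out.

- *The noiseless exponent saturates.* We have $\rho_0<2$ for every $\alpha$, whereas the ERM exponent is unbounded.
- *Being optimal at all times has a polynomial price.* For $\alpha>1$, take $\rho=\beta/2$ in (b). At some time, the run exceeds the noisy ERM curve by a factor of order $n^{\beta/2-\rho_1}$.
- *Feedback cannot remove the plateau.* A run that ends at order $n^{-\beta/2}$ spends a constant fraction of its steps at risk $\Omega(n^{-1/2})$. For $\alpha>1$, this forces a long high-risk phase like that of warmup–stable–decay schedules (see Li et al., 2026).

### 3.2 A Tuning-Free Rule That Attains the Limits

Let $F_t=1+\sum_{s<t}\gamma_s$. Let $\hat k_t$ be one plus the number of eigenvalues of $G_t$ that are at least $1/F_t$. Let $\hat P_t$ be the mean of the previous $w=\lceil d^{1/4}\rceil$ squared errors. With $\eta=\log^{-8}d$, set $\gamma_t=0$ for $t<w$ and afterwards
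$$\gamma_t=\frac\eta d\cdot\frac{\hat k_t\wedge F_t}{\hat k_t+F_t^2\hat P_t}. \tag{3.2}$$

**Theorem 3.** *Let $m\ge4d$ and $\delta=d^{-3/4}$. With probability $1-O(d^{-10})$, rule (3.2) satisfies*
$$R_t\le\tilde O\big(n_t^{-\rho_0}+(\sigma^2/n_t)^{\rho_1}\big)\qquad\text{for all }t\le d^{201/200}.$$

The proof is in Appendix B. We add three remarks.

- Together with Corollary 2, this shows that $\rho_0$ and $\rho_1$ are the exact optimal exponents for this width and scale. No other width or scale does better.
- The ratio $\hat k_t/F_t^2$ estimates the signal not yet learned. The rule keeps the risk caused by gradient noise below that level.
- If the horizon is known, the step decay of Ge et al. (2019) reaches $\tilde O(n^{-\beta/2})$ in the same setting (Appendix B.4). So the hypothesis of Corollary 2(c) can be met with polylogarithmic $L$.

## 4 Overview of Proof Techniques

**Step 1: Sketch the network.** The column space of a wide network is all of $\mathbb R^d$ and carries no information. We follow the span of about $d^{3/4}$ random combinations of neurons. The rule does not see these combinations, so their span captures the large eigenvalues of $G_t$ whatever the rule does.

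**Step 2: Compute one update exactly.** Each sample rotates this span in a single plane. This gives a drift bound for its alignment with each $\theta_j$ that is valid for all step sizes.

**Step 3: Use the drift bound twice.** For weak features, it shows that the accumulated growth rate must reach order $\log d$. For the strongest feature, it shows that this growth is paid for in misalignment, and hence in risk. The two bounds give (3.1).

**Step 4: Invert the Gram matrix.** For the upper bound, $G_t^{-1}$ has an essentially linear drift. We compare its leading block, and the inverse of the leading block of $G_t$, with diagonal recursions.

## 5 Conclusion

Scalar adaptation can remove the need for tuning. For $\alpha>1$, however, it cannot make the last iterate follow the ERM exponents over the polynomial horizons studied here. Inequality (3.1) identifies the obstruction, and rule (3.2) shows that the resulting exponents are attainable.

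**Limitations and future directions.** (i) The lower bound does not cover mini-batches, momentum, iterate averaging, coordinate-wise methods such as Adam, or step sizes that use the current sample. (ii) The upper bound uses $\delta=d^{-3/4}$, and we have not proved it for $\delta=1/d$. (iii) The horizon exponents and logarithmic factors are not optimized.

## A Proofs of the Lower Bounds

### A.1 The Sketch

Let $\ell=\lfloor d^{3/4}\rfloor$. Let $\Omega\in\mathbb R^{m\times\ell}$ be a standard Gaussian matrix independent of the run. Given the run, $\hat G_t=W_t\Omega\Omega^\top W_t^\top/\ell$ is the sample covariance of $\ell$ draws from $\mathcal N(0,G_t)$.

Koltchinskii & Lounici (2017) show that for $u\ge1$, with probability at least $1-e^{-u}$, such a sample covariance satisfies
$$\|\hat G-G\|\le C\big(\sqrt{\|G\|\,y}+y\big),\qquad y=(\operatorname{Tr}G+u\|G\|)/\ell .$$
Take $u=\sqrt d$ and use $\operatorname{Tr}G\le\sqrt d\,\|G\|_F$. With probability at least $1-d^2e^{-\sqrt d}$, for all $t\le d^{21/20}$,
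$$\|\hat G_t-G_t\|\le Cd^{-1/8}\|G_t\|_F. \tag{A.1}$$

Let $\mathcal T$ be the first time at which $R_t\le c_0\lambda^\beta$, or (A.1) fails, or $t=\lfloor d^{21/20}\rfloor$. The constant $c_0$ is fixed in Lemma 5. Since $\beta<2$,
$$R_t\ge c_0\lambda^2\ge c_0d^{-1/10}\qquad(t<\mathcal T). \tag{A.2}$$

Let $\mathcal V_0$ be the range of $W_0\Omega$, completed by $\ell-m$ independent Gaussian vectors if $m<\ell$. It is a uniformly random $\ell$-dimensional subspace. From now on, the past includes $\Omega$ and $\mathcal V_0$.

For $t<\mathcal T$, put $\mathcal V_{t+1}=(I+\gamma_te_tH_t)\mathcal V_t$. This map is almost surely invertible: given $\epsilon_t$, its determinant is a nonzero polynomial in $x_t$, because $\Delta_t\ne0$. Let $\Pi_t$ be the projector onto $\mathcal V_t$, and let $p_{t,j}=\theta_j^\top\Pi_t\theta_j$.

By (2.1), $\mathcal V_t$ contains the range of $\hat G_t$. So whenever $t\le\mathcal T$ and (A.1) holds,
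$$\|(I-\Pi_t)G_t\|^2\le Cd^{-1/4}(1+R_t), \tag{A.3}$$
$$\lambda_j^2(1-p_{t,j})=\|(I-\Pi_t)\Psi\theta_j\|^2\le2\|\Delta_t\theta_j\|^2+Cd^{-1/4}(1+R_t). \tag{A.4}$$

### A.2 One Update

Define
$$h_t=(\gamma_t^2P_td)\wedge\ell^{-1},\qquad \bar\gamma_t=\gamma_t\,\mathbb 1\{\gamma_t^2P_td\le\ell^{-1}\}.$$
Note that $\bar\gamma_t^2P_td\le h_t$.

**Lemma 4.** *There are a constant $\kappa>0$ and a level $p_*=C\ell/d$ such that, for $t<\mathcal T$, $p=p_{t,j}$ and $p'=p_{t+1,j}$,*
$$\mathbb E_t[p'-p]\le2\bar\gamma_t\lambda_j\,p(1-p)-\kappa h_t(2p-p_*)+Cd^{-23/20},\qquad \mathbb E_t(p'-p)^2\le C\ell^{-2}.$$

*Proof.* Drop the index $t$. Put
$$a=\gamma e/\sqrt2,\quad u=\Pi x,\quad v=x-u,\quad q=1+a(\|u\|^2-1),\quad Q=q^2+a^2\|u\|^2\|v\|^2 .$$
The update $(1-a)I+axx^\top$ only rescales the vectors of $\mathcal V$ orthogonal to $u$. It sends $u$ to $qu+a\|u\|^2v$. With $U=\theta_j^\top u\sim\mathcal N(0,p)$ and $V=\theta_j^\top v\sim\mathcal N(0,1-p)$, this gives the identity
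$$p'-p=\frac{2aqUV}{Q}+s\Big(\frac{V^2}{\|v\|^2}-\frac{U^2}{\|u\|^2}\Big),\qquad s=\frac{a^2\|u\|^2\|v\|^2}{Q}\in[0,1]. \tag{A.5}$$
The first term is at most $|UV|/(\|u\|\|v\|)$ in absolute value.

We restrict to the event that $\|u\|^2\in[\ell/2,2\ell]$ and $\|v\|^2\in[d/2,2d]$. This changes each expectation below by $O(e^{-c\ell})$. On this event $|p'-p|\le C(U^2+V^2)/\ell$, which proves the second claim.

Let $\chi=|a|\sqrt{\ell d}$. We have $1\le2q^2+2a^2\|u\|^4\le2Q$ and $Q\le C(1+\chi^2)$. Hence $s\asymp\chi^2\wedge1$, and
$$\mathbb E\big[sV^2/\|v\|^2\big]\le Ch\ell/d .$$
By the Paley–Zygmund inequality, $|e|\ge\sqrt P/2$ with probability at least some $c'>0$. Also $|U|<c'\sqrt p/4$ has probability at most $c'/4$. Therefore
$$\mathbb E\big[sU^2/\|u\|^2\big]\ge c\,hp .$$

It remains to bound the first term of (A.5). If $\gamma^2Pd>1/\ell$, its expectation is at most $C\sqrt{p/(\ell d)}=Ch\sqrt{p\ell/d}$. Otherwise, we use
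$$|q/Q-1|\le|q|\,|1-q|/Q+s\le C\chi .$$
The term then differs from $2aUV$ by at most $Ca^2\sqrt{\ell d}\,|UV|$, whose expectation is again at most $Ch\sqrt{p\ell/d}$. By (2.2) and $\Psi\succeq\lambda_j\theta_j\theta_j^\top$,
$$\mathbb E[2aUV]=2\gamma\,\theta_j^\top\Pi\Delta(I-\Pi)\theta_j\le2\gamma\lambda_jp(1-p)+2\gamma\sqrt p\,\|(I-\Pi)G\| .$$

Young's inequality bounds the two remainders:
$$Ch\sqrt{p\ell/d}\le\tfrac c4hp+C'h\ell/d,\qquad 2\bar\gamma\sqrt p\,\|(I-\Pi)G\|\le\tfrac c4hp+\frac{C'\|(I-\Pi)G\|^2}{Pd}.$$
By (A.2) and (A.3), the last fraction is $O(d^{-1/4+1/10-1})=O(d^{-23/20})$. Take $\kappa=c/4$. ∎

Define the net growth rate at level $\lambda$:
$$g_t=(2\bar\gamma_t\lambda-\kappa h_t)_+\ \le\ (2\bar\gamma_t\lambda)\wedge\frac{\lambda^2}{\kappa P_td}. \tag{A.6}$$

### A.3 Weak Features Need Growth

**Lemma 5.** *If $c_0$ is small enough, then with probability $1-O(d^{-1/20})$, the bound $R_{\mathcal T}\le c_0\lambda^\beta$ implies $\sum_{t<\mathcal T}g_t\ge c\log d$.*

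*Proof.* Let $k$ be the first index with $\lambda_k\le\lambda$. Then $k\asymp\lambda^{-1/\alpha}$, $2k\le r$, and $c\lambda\le\lambda_j\le\lambda$ for $k\le j<2k$.

The convex function $f(p)=p_*^2+(p-p_*)_+^2$ satisfies $pf'(p)\le3f(p)$. Its derivative is $2$-Lipschitz and vanishes for $p\le p_*$. For $p\ge p_*$ and $k\le j<2k$, Lemma 4 bounds the drift by $g_tp+Cd^{-23/20}$. Hence
$$\mathbb E_tf(p_{t+1,j})\le(1+3g_t)f(p_{t,j})+Cd^{-23/20}.$$
Since $\mathbb Ef(p_{0,j})\le p_*^2+\ell/d$, optional stopping gives
$$\mathbb E\Big[e^{-3\sum_{t<\mathcal T}g_t}\cdot\frac1k\sum_{j=k}^{2k-1}f(p_{\mathcal T,j})\Big]\le Cd^{-1/10}.$$
By Markov's inequality, the bracket is at most $d^{-1/20}$ with the stated probability.

Suppose that (A.1) holds at $\mathcal T$ and that $R_{\mathcal T}\le c_0\lambda^\beta\le Cc_0k\lambda^2$. Summing (A.4) shows that the average of $1-p_{\mathcal T,j}$ over $k\le j<2k$ is at most $Cc_0+o(1)$. Choose $c_0$ so that this is at most $1/4$. By Jensen's inequality, the average of $f(p_{\mathcal T,j})$ is then at least $1/4$. Thus $3\sum_{t<\mathcal T} g_t\ge\frac1{20}\log d-\log4$. ∎

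### A.4 Growth Is Paid for in Risk

**Lemma 6.** *Write $\bar P_t=(R_t\wedge1)+\sigma^2$. With probability $1-O(d^{-1/20})$,*
$$\sum_{t<\mathcal T}g_t\le C+\frac Cd\sum_{t<\mathcal T}\frac{\lambda(R_t\wedge\lambda)}{\bar P_t}.$$

*Proof.* Let $p_t=p_{t,1}$ and $z_t=1-p_t+\lambda^2$. By (A.2) and (A.4), $z_t\le CR_t$ for $t<\mathcal T$. It therefore suffices to prove
$$\sum_{t<\mathcal T} g_t\le C+C\sum_{t<\mathcal T}\omega_t,\qquad\omega_t=\frac{\lambda(z_t\wedge\lambda)}{d\bar P_t}.$$

Since $\lambda_1\le1$, Lemma 4 gives $\mathbb E_t[z_{t+1}-z_t]\ge b_t-Cd^{-23/20}$, where
$$b_t=\kappa h_t(2p_t-p_*)-2\bar\gamma_tp_t(1-p_t).$$
Consider $\Phi(z)=\lambda\log\frac z{z+\lambda}$. For $z\ge\lambda^2$,
$$-1\le\Phi\le0,\qquad\Phi'(z)=\frac{\lambda^2}{z(z+\lambda)}\le\frac1\lambda,\qquad|\Phi''|\le\lambda^{-3},\qquad z^2\Phi'(z)\le\lambda(z\wedge\lambda).$$

By Taylor's formula, $\sum_{t<\mathcal T}\Phi'(z_t)b_t$ is at most $\Phi(z_{\mathcal T})-\Phi(z_0)\le1$ plus three errors:

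- a drift error of at most $C\lambda^{-1}d^{-1/10}$;
- a martingale with $L^2$ norm at most $C\lambda^{-1}d^{21/40}/\ell$;
- a second-order remainder with mean at most $C\lambda^{-3}d^{21/20}/\ell^2$.

Each of these bounds is $O(d^{-1/20})$. So with the stated probability,
$$\sum_{t<\mathcal T}\Phi'(z_t)b_t\le2. \tag{A.7}$$

If $p_t\ge1/2$, then
$$b_t\ge\tfrac\kappa2h_t-2\bar\gamma_tz_t\ge\tfrac\kappa4h_t-\frac{Cz_t^2}{P_td},$$
so $\Phi'(z_t)b_t\ge\frac\kappa4\Phi'(z_t)h_t-C\omega_t$. If $p_t<1/2$, we use $h_t\le1/\ell$ and $\bar P_t\le P_t\wedge2$ to get
$$b_t\ge2p_t(\kappa h_t-\bar\gamma_t)-\kappa h_tp_*\ge-\frac{C}{d\bar P_t}.$$
In this case $z_t>1/2$, so $\Phi'(z_t)b_t\ge-C\omega_t$. Now (A.7) yields
$$\sum_{t<\mathcal T:\ p_t\ge1/2}\Phi'(z_t)h_t\le C+C\sum_{t<\mathcal T}\omega_t. \tag{A.8}$$

Finally we bound $g_t$ using (A.6). If $z_t\ge\lambda/2$, then $g_t\le C\omega_t$. If $z_t<\lambda/2$, then $p_t>1/2$ and
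$$g_t\le2\bar\gamma_t\lambda\le\frac\lambda{z_t}h_t+\frac{\lambda z_t}{P_td}\le\tfrac32\Phi'(z_t)h_t+\omega_t .$$
Summing and applying (A.8) proves the lemma. ∎

*Proof of Theorem 1.* Work on the event where (A.1) always holds and both lemmas apply. If $R_N\le c_0\lambda^\beta$ for some $N\le d^{21/20}$, then $\mathcal T\le N$ and $R_{\mathcal T}\le c_0\lambda^\beta$. Lemmas 5 and 6 give (3.1) for a small enough $c_*\le c_0$. ∎

### A.5 Proof of Corollary 2

Note that $N/n\le d\log d$ and $n=o(d^{1/20})$. Below, $c'$ is a sufficiently small constant.

(a) Take $\lambda=c'(n^{-1}\vee n^{-\alpha}\vee\sigma n^{-1/2})$. Until the risk first reaches $c_*\lambda^\beta$, each summand in (3.1) is at most
$$\lambda\wedge(\lambda^{1/\alpha}/c_*)\wedge(\lambda^2/\sigma^2)<c_*/n .$$
So the risk cannot reach that level by time $N$, and $R_N>c_*\lambda^\beta$.

(b) For $\alpha\le1$ this follows from (a). For $\alpha>1$, take $\lambda=n^{\rho_1-1}$, so that $\lambda^\beta=n^{-\rho_1}$. Suppose that $R_t\le c'n^{\rho-\rho_1}n_t^{-\rho}$ for all $t\le N$. Then $R_N\le c_*\lambda^\beta$. But the sum in (3.1) is at most
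$$\frac{c'\lambda n^{\rho-\rho_1}}{\sigma^2}\sum_{t<N}n_t^{-\rho}\le\frac{2c'\,d\log d}{\sigma^2(1-\rho)},$$
which contradicts Theorem 1.

(c) Take $\lambda=L/\sqrt n$. The times with $R_t<c'/(L\sqrt n)$ contribute at most $c'\sigma^{-2}d\log d$ to (3.1). Every other time contributes at most $L^2/(n\sigma^2)$. So there are at least $c\,n\,d\log d/L^2\ge cN/L^2$ other times. ∎

## B Proof of the Upper Bound

### B.1 Preliminaries

Throughout this appendix, $m\ge4d$, $\delta=d^{-3/4}$ and $N_*=d^{201/200}$. Define
$$\tau_t=\gamma_tP_td,\qquad\pi_{t,j}=\prod_{s<t}(1-\gamma_s\lambda_j)^2,\qquad\zeta_{t,j}=\sum_{s<t}\gamma_s\tau_s\prod_{s<i<t}(1-\gamma_i\lambda_j)^2 .$$

**Proposition 7.** *Fix a rule with $\gamma_t\le1/d$. With probability $1-O(d^{-10})$, the following holds at every $t\le N_*$ such that $\tau_s\le2\eta/F_s$ for all $s<t$. We have $\|G_t\|_F\le C$, and*
$$\lambda_j-\frac{C\log d}{F_t}\le\lambda_j(G_t)\le C\lambda_j+Cd^{-2/5}\quad\text{for all }j, \tag{B.1}$$
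$$R_t\le C\log^2\!d\;F_t^{-\beta}+C\sum_j\lambda_j^2\zeta_{t,j}. \tag{B.2}$$

Under these hypotheses, $F_t\le2d^{1/200}$ and $\Theta:=\sum_{s<t}\gamma_s\tau_s\le C\eta\log d$. Also $\pi_{t,j}\le Ce^{-2\lambda_jF_t}$. For any $u_s\ge0$, splitting at $F_s=F_t/2$ gives
$$\sum_{s<t}\gamma_su_s\prod_{s<i<t}(1-\gamma_i\lambda_j)^2\le Ce^{-\lambda_jF_t}\sum_{s<t}\gamma_su_s+\big(F_t\wedge\lambda_j^{-1}\big)\max_{s<t:\,F_s>F_t/2}u_s. \tag{B.3}$$

We use the following comparison three times.

**Lemma 8.** *Let $E_t$ be adapted symmetric matrices, and let $T_t$ be adapted with $\|T_t\|\le1$. Let $M_{t+1}$ be symmetric martingale differences with $\|M_{t+1}\|_F\le\mu$. With probability $1-d^{-\omega(1)}$, for $t\le N_*$ and as long as*
$$E_{s+1}\preceq T_sE_sT_s^\top+M_{s+1}+X_{s+1},\qquad\|X_{s+1}\|_F\le\nu\qquad(s<t),$$
*we have $\|(E_t)_+\|_F\le\|(E_0)_+\|_F+3\mu\sqrt{N_*}\log d+\nu N_*$.*

*Proof.* Let $\phi(E)=(\|E_+\|_F^2+\mu^2N_*)^{1/2}$. This function is monotone in the semidefinite order and $1$-Lipschitz in Frobenius norm, and $\phi(TET^\top)\le\phi(E)$ when $\|T\|\le1$. Since $\|E_+\|_F^2$ is the squared distance to a convex cone,
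$$\|(E+M)_+\|_F^2\le\|E_+\|_F^2+2\langle E_+,M\rangle+\|M\|_F^2 .$$
Concavity of the square root then gives
$$\phi(E_{s+1})\le\phi(E_s)+\langle\nabla\phi(T_sE_sT_s^\top),M_{s+1}\rangle+\frac{\mu}{2\sqrt{N_*}}+\nu .$$
Sum over $s$ and apply Azuma's maximal inequality. ∎

### B.2 Proof of Proposition 7

**Coordinates.** Work in the eigenbasis of $\Psi$, and split the coordinates after index $K=\lfloor d^{1/50}\rfloor$. Then $\lambda_KF_t\le Cd^{-1/200}$. Write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, $T_t=I-\gamma_t\Lambda$, and
$$G=YAY^\top+\begin{pmatrix}0&0\\0&S\end{pmatrix},\qquad Y=\begin{pmatrix}I\\Z\end{pmatrix},\qquad J=\delta G^{-1}.$$
Here $A=G_{11}$ and $S$ is its Schur complement. Block inversion gives
$$J_{22}=\delta S^{-1},\qquad J_{11}=\delta A^{-1}+Z^\top J_{22}Z .$$
The extreme singular values of a Gaussian matrix give $I/3\preceq J_0\preceq5I$ with probability $1-e^{-cd}$.

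Define diagonal matrices by
$$D_0=5\delta^{-1}I,\qquad D_{t+1}=T_t^2D_t+2\gamma_t\big(I+C_1(F_t\Lambda)^{-1}\big),$$
with $C_1$ fixed in Step 2. By induction, $D_t\succeq I$.

**Stopping and truncation.** We stop all processes when the hypothesis on $\tau_t$ fails or when one of these bounds fails:
$$J_t\preceq12I,\qquad J_{t,22}\succeq I/4,\qquad\|A_t\|_F\le2,\qquad A_t^{-1}\preceq2D_t. \tag{B.4}$$
Steps 1–4 prove stronger bounds up to and including the stopping time, so (B.4) never causes the stop. Its first three bounds imply
$$S\preceq4\delta I,\quad Z^\top Z\preceq4J_{11},\quad\|Y\|\le7,\quad\|A^{-1}\|\le12/\delta,\quad\|G\|_F\le C,\quad P\le C .$$

Call a step *good* if all of the following hold:

- $\|x\|^2\le2d$ and $|e|\le\sqrt P\log^2d$;
- $\|Gx\|\le\log^2d$;
- all coordinates of $x$, $Jx$ and $Y^\top x$ are at most $\log^2d$ in absolute value.

Each step is good with conditional probability $1-d^{-\omega(1)}$, so we may assume that all steps are good. To form martingales, we multiply each increment by the indicator of a good step and recenter. This changes the conditional means of the polynomial terms below by $d^{-\omega(1)}$, which we absorb into the errors.

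Let $\Gamma=\gamma eH$, and let a prime denote the next iterate. Cauchy–Schwarz gives $\mathbb E_t\Gamma^2\preceq C\gamma\tau I$. On a good step, $\|\Gamma\|\le C\sqrt\eta\log^2d=C\log^{-2}d$.

**Step 1: The tail of $J$.** Put $\tilde\Gamma=(I+\Gamma)^{-1}-I$. Then
$$J'-J=\tilde\Gamma J+J\tilde\Gamma+\tilde\Gamma J\tilde\Gamma,\qquad 0\preceq\tilde\Gamma+\Gamma\preceq2\Gamma^2,\qquad\tilde\Gamma^2\preceq4\Gamma^2 .$$
Using $\mathbb E_t\Gamma=\gamma(\Psi-G)$, we obtain, in operator norm,
$$\mathbb E_t[J'-J]=-\gamma(\Psi J+J\Psi)+2\gamma\delta I+O(\gamma\tau),\qquad\mathbb E_t(J'-J)^2\preceq C\gamma\tau I. \tag{B.5}$$

The matrix Freedman inequality (Tropp, 2011) applies to a symmetric martingale of dimension at most $d$, with increments of norm at most $a$ and predictable variation at most $v$. It bounds the probability that the norm ever exceeds $y$ by $2d\exp(-y^2/(2v+2ay/3))$.

Here $a=C\log^{-2}d$ and $v=C\eta\log d$. So the martingale part of $J$ stays $O(1/\log d)$ with probability $1-d^{-10}$. The total drift of $J_{22}$ is $O(\lambda_KF_t+\delta F_t+\Theta)=o(1)$. Hence $J_{t,22}=J_{0,22}+o(1)$.

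**Step 2: The head of $J$.** We can write $\tilde\Gamma=a_1I+a_2xx^\top$ with $|a_1|,|a_2|\le C\gamma|e|=\tilde O(1/d)$. So on a good step, every entry of $J'-J$ is $\tilde O(1/d)$.

By (B.5), Lemma 8 applies to $E_t=J_{t,11}-\operatorname{diag}(5\pi_{t,j}+C\zeta_{t,j})$, with $\mu=\tilde O(K/d)$ and $\nu=O(K\delta/d)$. It gives
$$\tfrac14Z_t^\top Z_t\preceq J_{t,11}\preceq\operatorname{diag}(5\pi_{t,j}+C\zeta_{t,j})+d^{-2/5}I. \tag{B.6}$$
Since $\zeta_{t,j}\le\Theta=o(1)$, we get $J_t\preceq2\operatorname{diag}(J_{t,11},J_{t,22})\preceq11I$.

By (B.3), $\lambda_j(\pi_{t,j}+\zeta_{t,j})\le C/F_t$. Therefore, for a constant $C_1$,
$$Y_t^\top Y_t\preceq I+C_1(F_t\Lambda)^{-1}. \tag{B.7}$$

**Step 3: An upper bound on $A$.** Let $\xi$ consist of the first $K$ rows of $\Gamma Y$. Then
$$A'=(I+\xi)A(I+\xi)^\top+\Gamma_{12}S\Gamma_{21},\qquad\mathbb E_t\xi=\gamma(\Lambda-AY^\top Y). \tag{B.8}$$
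On a good step, $\|\xi\|_F=\tilde O(K/d)$ and $\|\Gamma_{12}S\Gamma_{21}\|_F=\tilde O(K\delta/d)$.

Put $E=A-\Lambda$. Since $Y^\top Y\succeq I$,
$$\mathbb E_t[\xi A+A\xi^\top]\preceq-\gamma(AE+EA).$$
Apply Lemma 8 with contraction $I-\gamma A$, $\mu=\tilde O(K/d)$ and $\nu=\tilde O(K\delta/d)$. As $\|A_0\|_F\le3\sqrt K\delta$, this gives
$$\|(A_t-\Lambda)_+\|_F\le d^{-2/5}. \tag{B.9}$$
In particular, $\|A_t\|_F\le1+o(1)$.

**Step 4: A lower bound on $A$.** Let $B=A^{-1}$ and $\bar\xi=\xi-\mathbb E_t\xi$. By (B.8),
$$B'\preceq(I+\xi)^{-\top}B(I+\xi)^{-1}\preceq TBT+2\gamma Y^\top Y-(\bar\xi^\top B+B\bar\xi)+X,$$
where $\|X\|_F\le C\|\xi\|_F^2\|B\|=\tilde O(K^2d^{-5/4})$.

Put $E_t=D_t^{-1/2}B_tD_t^{-1/2}-I$. By (B.7), it satisfies the recursion of Lemma 8 with contraction $D_{t+1}^{-1/2}T_tD_t^{1/2}$ and $\nu=\tilde O(K^2d^{-5/4})$. Since $B_t\preceq2D_t\preceq8D_{t+1}$,
$$\|B_tD_{t+1}^{-1/2}\|\le\sqrt{8\|B_t\|}\le Cd^{3/8}.$$
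So we may take $\mu=\tilde O(Kd^{-5/8})$, and the lemma gives $B_t\preceq(1+d^{-1/12})D_t$. This completes the verification of (B.4).

Next we bound $D_t$. Telescoping shows that the terms $2\gamma_sI$ contribute at most $(1+1/d)/\lambda_j$ to $D_{t,jj}$. If $\lambda_jF_t\ge2\log d$, the initial term is $O(d^{-3})$, and (B.3) with $u_s=1/F_s$ bounds the rest. For such $j$,
$$D_{t,jj}\le\frac1{\lambda_j}\Big(1+\frac C{\lambda_jF_t}\Big).$$
For the other $j$, we use only $D_{t,jj}>0$. It follows that
$$\Lambda-A_t\preceq\operatorname{diag}\Big(\lambda_j\wedge\frac{C\log d}{F_t}\Big). \tag{B.10}$$

**Step 5: Conclusion.** For $j\le K$, we have $\lambda_j(A)\le\lambda_j(G)\le49\lambda_j(A)+4\delta$. For $j>K$, we have $\lambda_j(G)\le4\delta$ and $\lambda_j\le1/F_t$. With (B.9) and (B.10), this proves (B.1).

By (B.9), (B.10) and (2.3), $\|A-\Lambda\|_F^2\le C\log^2\!d\,F_t^{-\beta}$. The other blocks of $G$ are $ZA$, its transpose and $ZAZ^\top+S$. Since $\|Z\|\le7$,
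$$R_t\le C\Big(\|A-\Lambda\|_F^2+\|Z\Lambda\|_F^2+\|S\|_F^2+\sum_{j>K}\lambda_j^2\Big).$$
We have $\|S\|_F^2\le16d^{-1/2}$, so the last two terms are $O(F_t^{-\beta})$. By (B.6) and (2.3), $\|Z\Lambda\|_F^2\le CF_t^{-\beta}+C\sum_j\lambda_j^2\zeta_{t,j}$. This proves (B.2). ∎

### B.3 Proof of Theorem 3

Rule (3.2) has $\gamma_t\le\eta/d$. We first check the hypothesis on $\tau_t$ by induction.

Suppose it holds before time $t\ge w$. On each good step $s<t$,
$$\big|\sqrt{P_{s+1}}-\sqrt{P_s}\big|\le\|G_{s+1}-G_s\|_F\le3\|\Gamma_sG_s\|_F=\tilde O(d^{-1/2})\sqrt{P_s}.$$
Thus $P_s=(1+o(1))P_t$ on the last $w$ steps. The variables $e_s^2/P_s$ have conditional mean one and are at most $\log^4d$ on good steps. By Azuma's inequality and a union bound, all their window averages are $1+o(1)$ with probability $1-d^{-\omega(1)}$. Hence $P_t/2\le\hat P_t\le2P_t$, and
$$\tau_t\le2\eta\,(\hat k_t\wedge F_t)/F_t^2\le2\eta/F_t .$$
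So Proposition 7 applies at all $t\le N_*$.

By (B.1),
$$c\,(F_t/\log d)^{1/\alpha}\le\hat k_t\le CF_t^{1/\alpha}.$$
Since $1/\alpha=2-\beta$, this gives $\tau_t\le CF_t^{-\beta'}$. The power law also gives $\sum_j(\lambda_j\wedge\lambda_j^2F)\le CF^{\beta'-\beta}\log(2F)$ for $F\ge1$. Combining these facts with (B.2), (B.3) and (2.3), we get
$$R_t=\tilde O(F_t^{-\beta}). \tag{B.11}$$

It remains to bound $F_t$ from below. Substitute (B.11) and the bounds on $\hat k_s$ into (3.2). For $w\le s<t$,
$$\frac1{d\gamma_s}=\tilde O\big(F_s^{\beta'-\beta}+\sigma^2F_s^{\beta'}\big)\le\tilde O\big(F_t^{\beta'-\beta}+\sigma^2F_t^{\beta'}\big).$$
Summing the resulting lower bounds on $\gamma_s$, and using $F_t\ge1$, gives
$$n_t\le\tilde O\big(F_t^{1+\beta'-\beta}+\sigma^2F_t^{1+\beta'}\big).$$
Hence $F_t^{-\beta}\le\tilde O\big(n_t^{-\rho_0}+(\sigma^2/n_t)^{\rho_1}\big)$, and (B.11) completes the proof. ∎

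### B.4 A Known Horizon

Fix $N\in[d,N_*]$ and put $\bar n=N/d$. Split the run into $I=\lceil\log_2d\rceil$ phases of equal length, up to rounding. In phase $i$, use $\gamma_t=c\eta2^{-i}/(d\sqrt{\bar n})$.

Then $F_t\le2\sqrt{\bar n}$ and $F_N\ge\sqrt{\bar n}/\mathrm{polylog}(d)$. For small $c$, the hypothesis of Proposition 7 holds by induction, because $P_t\le C$.

Let $f_i$ be the sum of the step sizes in phase $i$. That phase contributes at most $CIf_i^2/\bar n$ to $\Theta$. Since $f_{i+1}\ge f_i/4$ and $f_I\le1$,
$$\lambda_j^2\zeta_{N,j}\le\frac{CI}{\bar n}\sum_i(\lambda_jf_i)^2e^{-\lambda_jf_i/2}\le\frac{CI^2}{\bar n}.$$
Also $\zeta_{N,j}\le1$. By (B.2) and (2.3), $R_N=\tilde O(n_N^{-\beta/2})$ with probability $1-O(d^{-10})$. ∎
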